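# SHARP GLOBAL CONVERGENCE RATES OF INVERSE ITERATION FOR FINDING THE LARGEST EIGENVALUE OF A NONNEGATIVE TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inverse iteration algorithm of Sheng and Ni for the largest eigenvalue of an $m$-order $n$-dimensional nonnegative tensor, with the inner equations solved exactly. Their convergence theorem assumes weak irreducibility and gives no rate. We determine the best factor, depending only on $m$ and $n$, by which each iteration reduces the eigenvalue error for all nonnegative tensors and all positive initial vectors. For $m\ge3$, the worst-case number of iterations needed to reduce the error by a factor $\varepsilon\le\frac12$ is $(1+o(1))\frac{N}{\log N}\log\frac1\varepsilon$ as $N=\frac{(m-1)^{n-1}-1}{m-2}\to\infty$, which is exponential in $n$. For symmetric nonnegative tensors and the uniform initial vector, $\lceil 2\log(1+n^{1/m})\log\frac1\varepsilon\rceil$ iterations suffice, whatever the entries are. For weakly irreducible nonnegative tensors we also obtain the best dimension-free one-step factor in terms of the Hilbert distance to the positive eigenvector, and we prove the quadratic convergence conjectured by Sheng and Ni.

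**Key words:** *nonnegative tensors, inverse iteration, largest eigenvalue, global convergence rate, iteration complexity, $\mathcal Z$-tensors*

**Mathematics Subject Classification:** *65F15, 15A18, 15A69*

## 1 Introduction

Let $m,n\ge2$, and let $\mathbb R_+^{[m,n]}$ be the set of $m$-order $n$-dimensional tensors

$$\mathcal A=(a_{i_1i_2\ldots i_m}),\qquad a_{i_1i_2\ldots i_m}\ge0,\qquad 1\le i_1,\ldots,i_m\le n.$$

For a vector $\mathbf x$, put $\mathbf x^{[p]}=(x_i^p)_{1\le i\le n}$ and

$$\mathcal A\mathbf x^{m-1}=\Big(\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}\Big)_{1\le i\le n},\qquad \mathcal A\mathbf x^m=\mathbf x^T(\mathcal A\mathbf x^{m-1}).$$

Following Qi [19] and Lim [11], $(\lambda,\mathbf x)$ is an eigenpair if $\mathbf x\ne\mathbf 0$ and $\mathcal A\mathbf x^{m-1}=\lambda\mathbf x^{[m-1]}$. We write $\rho=\rho(\mathcal A)$ for the largest modulus of an eigenvalue. A tensor is symmetric if its entries do not change when the indices are permuted. It is weakly irreducible if, for each nonempty proper subset $\Omega$ of $\{1,\ldots,n\}$, some nonzero entry has its first index in $\Omega$ and another index outside $\Omega$.

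**Theorem 1.1** ([7, Theorem 4.1])**.** *A weakly irreducible tensor $\mathcal A\in\mathbb R_+^{[m,n]}$ has exactly one positive eigenvector $\mathbf x_*$ of unit length, and the corresponding eigenvalue is $\rho(\mathcal A)$.*

Ng, Qi and Zhou [16] proposed a power method for computing $\rho$, and Hu, Huang and Qi [9] proved R-linear convergence of such a method, with a rate that depends on the tensor. For irreducible nonnegative matrices, Noda [17] introduced inverse iteration with the Collatz–Wielandt upper bound as the shift. Elsner [5] proved that it converges quadratically, and Jia, Lin and Liu [10] analyzed inexact versions. Ding and Wei [4] and Liu [12] extended Noda's iteration by solving an $\mathcal M$-tensor equation at each step, which gives superlinear convergence. Ma, Ding and Wei [15] treated tensor pairs. Newton-type methods with a quadratic asymptotic rate were given by Liu, Guo and Lin [13, 14], by Sheng, Ni and Yuan [21], and by Xu, Bai and Li [22]. Yang and Yang [23] wrote the problem as a geometric program, and Friedland and Gaubert [6] obtained polynomial-time approximation results by geometric programming.

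Sheng and Ni [20] proposed another tensor form of Noda's iteration, recalled below as Algorithm 1. Their main result [20, Theorem 4.4] states that, for a weakly irreducible nonnegative tensor, the upper bounds $\overline\lambda_k$ decrease to $\rho$ and the iterates $\mathbf x_k$ tend to $\mathbf x_*$. They conjectured that the convergence is quadratic. A quadratic asymptotic rate, however, does not say how many iterations are needed before it takes effect. We are not aware of an earlier bound on this number for Algorithm 1 with $m\ge3$.

In this paper we bound the error $E_k=\overline\lambda_k-\rho$ from the first iteration on, without changing the outer iteration. The results are as follows.

1. For every nonnegative tensor and every positive initial vector, $E_{k+1}\le(1-c_{m,n})E_k$, where $c_{m,n}$ is the root of an explicit scalar equation (Theorem 4.1). This constant is best possible for all $m$ and $n$. For $m\ge3$, the resulting iteration count is also asymptotically exact, and it is exponential in $n$ even for positive tensors (Theorem 6.2).

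2. If the tensor has a positive eigenvector, and $D_k$ is its Hilbert distance from $\mathbf x_k$, then $D_k$ is nonincreasing and $E_{k+1}\le\frac{D_k}{1+D_k}E_k$ (Theorem 4.3). No smaller function of $D_k$ works in all dimensions (Example 6.3). For weakly irreducible tensors this yields the conjectured quadratic convergence (Theorem 4.5).

3. If the tensor is symmetric and $\mathbf x_0=(1,\ldots,1)^T/\sqrt n$, then
$$E_{k+1}\le\Big(1-\frac1{2\log(1+n^{1/m})}\Big)E_k\qquad\text{for all }k\ge0$$
(Theorem 4.8). This covers the adjacency and signless Laplacian tensors of all uniform hypergraphs. For fixed $m$, the order $\log n$ in this one-step bound cannot be lowered (Theorem 6.5).

All counts refer to outer iterations in exact arithmetic. The lower bounds concern Algorithm 1, not the complexity of computing $\rho$ by other methods.

Section 2 recalls the algorithm and gives some basic inequalities. Section 3 shows that the inner equation is uniquely solvable, by a globally convergent Newton method. Section 4 proves the convergence rates, and Section 5 applies them to $\mathcal Z$-tensors. Section 6 contains the worst-case examples, and Section 7 concludes.

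Products, quotients, exponentials, logarithms and inequalities of vectors are taken entrywise. We write $\mathbf 1$ and $\mathcal J$ for the all-ones vector and tensor, $\|\cdot\|$ for the 2-norm, $\|\cdot\|_m$ for the $m$-norm, and $\log$ for the natural logarithm.

## 2 Inverse Iteration Algorithm

Let $\mathcal A\in\mathbb R_+^{[m,n]}$. For $\mathbf x,\mathbf z>\mathbf 0$, define

$$\mathbf r(\mathbf x)=\frac{\mathcal A\mathbf x^{m-1}}{\mathbf x^{[m-1]}},\qquad \overline\lambda(\mathbf x)=\max\{\mathbf r(\mathbf x)\},\qquad \underline\lambda(\mathbf x)=\min\{\mathbf r(\mathbf x)\},$$

and let

$$d(\mathbf x,\mathbf z)=\log\max\Big\{\frac{\mathbf x}{\mathbf z}\Big\}-\log\min\Big\{\frac{\mathbf x}{\mathbf z}\Big\}$$

be Hilbert's projective distance. None of these quantities changes when an argument is multiplied by a positive scalar.

The first two parts of the next lemma are standard; the convexity is the one used in [23, 6]. The third part will supply our comparison vectors.

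**Lemma 2.1.** *Let $\mathbf x,\mathbf z>\mathbf 0$.*

(i) *If $\mathbf z/\mathbf x$ attains its maximum at the index $i$, then $r_i(\mathbf z)\le r_i(\mathbf x)$.*

(ii) *Each function $\mathbf v\mapsto r_i(\exp\mathbf v)$ is convex on $\mathbb R^n$. The Jacobian of $\mathbf v\mapsto\mathbf r(\exp\mathbf v)$ has nonnegative off-diagonal entries and zero row sums.*

(iii) *Let $\mathbf t=\log(\mathbf z/\mathbf x)$, and let $h$ be concave and differentiable, with $0\le h'\le1$, on an interval containing all $t_i$. Then $\mathbf w=\mathbf x\exp h(\mathbf t)$ satisfies*
$$r_i(\mathbf w)\le(1-h'(t_i))\,r_i(\mathbf x)+h'(t_i)\,r_i(\mathbf z),\qquad 1\le i\le n.$$

*Proof.* We have $r_i(\mathbf x)=\sum a_{ii_2\ldots i_m}(x_{i_2}/x_i)\cdots(x_{i_m}/x_i)$. In (i), $z_j/z_i\le x_j/x_i$ for all $j$, so the claim holds term by term. The same formula shows that $r_i(\exp\mathbf v)$ is a nonnegative combination of the functions $\exp\sum_{l=2}^m(v_{i_l}-v_i)$, which gives (ii).

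For (iii), fix $i$, and put $\theta=h'(t_i)$ and $\mathbf g=\mathbf x^{[1-\theta]}\mathbf z^{[\theta]}$. The concave function $h(t)-\theta t$ is maximal at $t_i$. Hence $\mathbf w/\mathbf g=\exp(h(\mathbf t)-\theta\mathbf t)$ attains its maximum at the index $i$. By (i) and (ii), $r_i(\mathbf w)\le r_i(\mathbf g)\le(1-\theta)r_i(\mathbf x)+\theta r_i(\mathbf z)$. □

We also need the Collatz–Wielandt bounds without irreducibility. They are known (see, for example, [8, 23]), and we include a short proof.

**Lemma 2.2.** *Let $\mathcal A\in\mathbb R_+^{[m,n]}$.*

(i) *$\rho=\inf_{\mathbf x>\mathbf 0}\overline\lambda(\mathbf x)=\lim_{\delta\downarrow0}\rho(\mathcal A+\delta\mathcal J)$, and $\rho$ is an eigenvalue with a nonnegative eigenvector.*

(ii) *If $\mathbf z\ge\mathbf 0$, $\mathbf z\ne\mathbf 0$ and $\mathcal A\mathbf z^{m-1}\ge\sigma\mathbf z^{[m-1]}$, then $\sigma\le\rho$. In particular, $\underline\lambda(\mathbf x)\le\rho$ for all $\mathbf x>\mathbf 0$.*

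(iii) *If $\mathcal A$ is symmetric, then $\mathcal A\mathbf z^m\le\rho\|\mathbf z\|_m^m$ for all $\mathbf z\ge\mathbf 0$.*

*Proof.* Let $\rho'$ denote the infimum in (i). Take $\mathbf z,\sigma$ as in (ii) and any $\mathbf x>\mathbf 0$. At an index $i$ maximizing $\mathbf z/\mathbf x$, we have $\sigma\le(\mathcal A\mathbf z^{m-1})_i/z_i^{m-1}\le r_i(\mathbf x)$. Thus $\sigma\le\rho'$. Applying this to the entrywise modulus of an eigenvector gives $\rho\le\rho'$.

Let $(\rho_\delta,\mathbf x_\delta)$ be the eigenpair of $\mathcal A+\delta\mathcal J$ given by Theorem 1.1. Then $\rho'\le\overline\lambda(\mathbf x_\delta)\le\rho_\delta\le\overline\lambda(\mathbf 1)+\delta n^{m-1}$. Each cluster point of these pairs as $\delta\downarrow0$ is a nonnegative eigenpair of $\mathcal A$, with eigenvalue at least $\rho'$ and at most $\rho$. This proves (i) and (ii).

For (iii), take $\mathbf x>\mathbf 0$ and put $\mathbf u=\mathbf z/\mathbf x$. The inequality $u_{i_1}\cdots u_{i_m}\le\frac1m\sum_l u_{i_l}^m$ and symmetry give $\mathcal A\mathbf z^m\le\sum_i r_i(\mathbf x)z_i^m\le\overline\lambda(\mathbf x)\|\mathbf z\|_m^m$. Now use (i). □

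---

**Algorithm 1** Inverse iteration of Sheng and Ni [20].

1. Choose $\mathbf x_0>\mathbf 0$ with $\|\mathbf x_0\|=1$, and set $\overline\lambda_0=\overline\lambda(\mathbf x_0)$.
2. For $k=0,1,\ldots$, carry out steps 3 and 4.
3. Find $\mathbf y_k>\mathbf 0$ such that $\overline\lambda_k\mathbf y_k-\mathrm{Diag}(\mathbf y_k^{[2-m]})\mathcal A\mathbf y_k^{m-1}=\mathbf x_k$.
4. Set $\mathbf x_{k+1}=\mathbf y_k/\|\mathbf y_k\|$ and $\overline\lambda_{k+1}=\overline\lambda(\mathbf x_{k+1})$.

---

For $m=2$ this is Noda's iteration. By Lemma 2.2, $E_k=\overline\lambda_k-\rho\ge0$. If $E_k=0$, the eigenvalue has been found and the iteration ends. We then set $\mathbf x_j=\mathbf x_k$ for $j>k$, so that the error estimates below hold trivially from that index on. Stopping tests are discussed in Section 4.

**Remark 2.3.** The analysis in [20] uses its Theorem 2.5, which asserts that $s\mathbf I-\mathrm{Diag}(\mathbf x^{[2-m]})\mathcal A\mathbf x^{m-2}$ is a nonsingular M-matrix for all $s>\rho$ and $\mathbf x>\mathbf 0$. Here $\mathcal A\mathbf x^{m-2}$ is the matrix obtained by contracting the last $m-2$ indices with $\mathbf x$. This assertion fails in general. For $m=3$, $n=2$, $\mathcal A=\mathcal J$ and $\mathbf x=(1,4)^T$, we have $\rho=4$, whereas $\mathrm{Diag}(\mathbf x^{[-1]})\mathcal A\mathbf x$ has spectral radius $25/4$. We therefore use no result of [20], and first prove that step 3 is well defined.

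## 3 Solving the $\mathcal M$-Like Equation in Logarithmic Variables

After division by $\mathbf y_k$, the equation in step 3, called an $\mathcal M$-like equation in [20], has the form

$$\mathbf r(\mathbf y)+\frac{\mathbf b}{\mathbf y}=s\mathbf 1,\qquad \mathbf b>\mathbf 0,\quad s>\rho. \tag{3.1}$$

We call $\mathbf w>\mathbf 0$ a *supersolution* if $\mathbf r(\mathbf w)+\mathbf b/\mathbf w\le s\mathbf 1$, and a *subsolution* if the reverse inequality holds.

**Lemma 3.1.** *If $\mathbf y$ is a subsolution and $\mathbf w$ is a supersolution of* (3.1)*, then $\mathbf y\le\mathbf w$.*

*Proof.* Let $i$ maximize $\mathbf y/\mathbf w$. Lemma 2.1(i) gives $b_i/y_i\ge s-r_i(\mathbf y)\ge s-r_i(\mathbf w)\ge b_i/w_i$. Hence the maximum is at most 1. □

Put $\mathbf F(\mathbf v)=\mathbf r(\exp\mathbf v)+\mathbf b\exp(-\mathbf v)-s\mathbf 1$.

---

**Algorithm 2** The Newton method for (3.1) in the variable $\mathbf v=\log\mathbf y$.

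1. Choose any $\mathbf v_0\in\mathbb R^n$.
2. For $j=0,1,\ldots$, solve $-\mathbf F'(\mathbf v_j)(\mathbf v_{j+1}-\mathbf v_j)=\mathbf F(\mathbf v_j)$.

---

The next proof follows the classical argument for Newton's method applied to convex maps [18, Section 13.3].

**Theorem 3.2.** *Equation* (3.1) *has a unique positive solution $R_s(\mathbf b)$. It depends continuously on $(\mathcal A,s,\mathbf b)$, and $R_s(\alpha\mathbf b)=\alpha R_s(\mathbf b)$ for $\alpha>0$. For every $\mathbf v_0$, Algorithm 2 is well defined and converges to $\log R_s(\mathbf b)$, with a quadratic asymptotic rate.*

*Proof.* By Lemma 2.1(ii), $-\mathbf F'(\mathbf v)$ has nonpositive off-diagonal entries, and $-\mathbf F'(\mathbf v)\mathbf 1=\mathbf b\exp(-\mathbf v)>\mathbf 0$. It is therefore a nonsingular M-matrix and has a nonnegative inverse [2, Chapter 6]. By convexity,
$$\mathbf F(\mathbf v_{j+1})\ge\mathbf F(\mathbf v_j)+\mathbf F'(\mathbf v_j)(\mathbf v_{j+1}-\mathbf v_j)=\mathbf 0.$$
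Thus, for $j\ge1$, the vector $\exp\mathbf v_j$ is a subsolution and $\mathbf v_{j+1}\ge\mathbf v_j$.

Lemma 2.2(i) provides $\mathbf z>\mathbf 0$ with $\overline\lambda(\mathbf z)<s$, and a large multiple of $\mathbf z$ is a supersolution. By Lemma 3.1, $\{\mathbf v_j\}$ is bounded above, so it converges. Passing to the limit in the Newton equation shows that the limit is a zero of $\mathbf F$. The rate is quadratic because $\mathbf F$ is smooth and $\mathbf F'$ is nonsingular.

Uniqueness follows from Lemma 3.1, and homogeneity follows from uniqueness. Continuity follows from uniqueness and the implicit function theorem. □

So, when $E_k>0$, we have $\mathbf y_k=R_{\overline\lambda_k}(\mathbf x_k)$ and $\mathbf r(\mathbf y_k)=\overline\lambda_k\mathbf 1-\mathbf x_k/\mathbf y_k$. Taking the maximum gives Noda's recursion $\overline\lambda_{k+1}=\overline\lambda_k-\min\{\mathbf x_k/\mathbf y_k\}$. We write it as

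$$E_{k+1}=\Big(1-\frac1{\Gamma_k}\Big)E_k,\qquad \Gamma_k=E_k\max\Big\{\frac{\mathbf y_k}{\mathbf x_k}\Big\}. \tag{3.2}$$

Since $E_{k+1}\ge0$, we have $\Gamma_k\ge1$.

## 4 Convergence Analysis

We prove three upper bounds for $\Gamma_k$. In the proofs we always assume $E_k>0$.

The first bound holds for all nonnegative tensors. For $c,t\in[0,1]$, let

$$f_c(t)=t^{m-2}\max\{t-c,0\},$$

and let $f_c^{\,j}$ be the $j$-fold composition of $f_c$. The value $f_c(t)$ lies in $[0,1]$, is nondecreasing in $t$, and is nonincreasing in $c$. Hence $c\mapsto f_c^{\,n-1}(1)-c$ decreases continuously and strictly from $1$ to $-1$. We define $c_{m,n}\in(0,1)$ as the unique root of

$$f_c^{\,n-1}(1)=c. \tag{4.1}$$

For example, $c_{2,n}=1/n$, $c_{m,2}=1/2$ and $c_{3,3}=1-1/\sqrt2$.

**Theorem 4.1.** *For every $\mathcal A\in\mathbb R_+^{[m,n]}$ and every $\mathbf x_0>\mathbf 0$, Algorithm 1 satisfies*
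$$0\le E_{k+1}\le(1-c_{m,n})E_k,\qquad k=0,1,\ldots.$$
*In particular, $\overline\lambda_k$ converges monotonically to $\rho(\mathcal A)$.*

*Proof.* Drop the subscript $k$, write $\lambda=\overline\lambda_k$, and put $\mathbf u=E\mathbf y/\mathbf x$. Then $r_i(\mathbf y)=\lambda-E/u_i$. Relabel the indices so that $\Gamma=u_1\ge\cdots\ge u_n$. Since $\underline\lambda(\mathbf y)\le\rho$, we have $u_n\le1$. We claim that

$$\Gamma^{m-2}u_{j+1}\ge u_j^{m-2}(u_j-1),\qquad 1\le j<n. \tag{4.2}$$

Suppose this fails for some $j$. Then $\tau:=\Gamma^{m-2}u_{j+1}/u_j^{m-1}<1-1/u_j$, so $p:=1/(1-\tau)$ satisfies $1<p<u_j$. Define $z_i=x_iu_i^p$ for $i\le j$, and $z_i=0$ for $i>j$.

Fix $i\le j$. For a tuple $I=(i_2,\ldots,i_m)$, put
$$\omega_I=a_{ii_2\ldots i_m}\frac{x_{i_2}\cdots x_{i_m}}{x_i^{m-1}},\qquad \tau_I=\frac{u_{i_2}\cdots u_{i_m}}{u_i^{m-1}},$$
so that $r_i(\mathbf x)=\sum_I\omega_I$ and $r_i(\mathbf y)=\sum_I\omega_I\tau_I$. Bernoulli's inequality gives $\tau_I^p\ge p\tau_I-(p-1)$ for every $I$. If $I$ contains an index larger than $j$, then $\tau_I\le\tau$, and hence $0\ge p\tau_I-(p-1)$. Therefore

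$$\begin{aligned}
\frac{(\mathcal A\mathbf z^{m-1})_i}{z_i^{m-1}}&=\sum_{I\in\{1,\ldots,j\}^{m-1}}\omega_I\tau_I^p\ \ge\ \sum_{I\in\{1,\ldots,n\}^{m-1}}\omega_I\big(p\tau_I-(p-1)\big)\\
&=p\,r_i(\mathbf y)-(p-1)r_i(\mathbf x)\ \ge\ \lambda-\frac{pE}{u_j}=:\sigma.
\end{aligned}$$

Thus $\mathcal A\mathbf z^{m-1}\ge\sigma\mathbf z^{[m-1]}$, the rows $i>j$ being trivial. But $\sigma>\lambda-E=\rho$, which contradicts Lemma 2.2(ii). This proves (4.2).

Now put $c=1/\Gamma$ and $t_j=u_j/\Gamma$. Then $t_1=1$, and (4.2) together with $t_{j+1}>0$ gives $t_{j+1}\ge f_c(t_j)$. Hence $f_c^{\,n-1}(1)\le t_n\le c$, which implies $c\ge c_{m,n}$. The theorem follows from (3.2). □

The second bound does not involve $m$ or $n$.

**Lemma 4.2.** *If $\mathbf z>\mathbf 0$ and $\overline\lambda(\mathbf z)<\overline\lambda_k$, then*
$$\overline\lambda_k-\overline\lambda_{k+1}\ge\frac{\overline\lambda_k-\overline\lambda(\mathbf z)}{1+d(\mathbf x_k,\mathbf z)}.$$

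*Proof.* Scale $\mathbf z$ so that $\mathbf t=\log(\mathbf z/\mathbf x_k)$ has minimum $0$. Its maximum is then $d(\mathbf x_k,\mathbf z)$. Put $a=\overline\lambda_k-\overline\lambda(\mathbf z)$ and $\mathbf w=\mathbf x_k(\mathbf 1+\mathbf t)/a$. Lemma 2.1(iii), with $h(t)=\log((1+t)/a)$ on $[0,\infty)$, gives
$$r_i(\mathbf w)\le\overline\lambda_k-\frac a{1+t_i}=\overline\lambda_k-\frac{(\mathbf x_k)_i}{w_i}.$$
So $\mathbf w$ is a supersolution, and $\mathbf y_k\le\mathbf w$ by Lemma 3.1. It follows that $\min\{\mathbf x_k/\mathbf y_k\}\ge a/(1+d(\mathbf x_k,\mathbf z))$. □

**Theorem 4.3.** *Suppose that $\mathcal A\in\mathbb R_+^{[m,n]}$ has a positive eigenvector $\mathbf x_*$, and put $D_k=d(\mathbf x_k,\mathbf x_*)$. Then, for every $\mathbf x_0>\mathbf 0$ and all $k\ge0$,*
$$D_{k+1}\le D_k,\qquad E_{k+1}\le\frac{D_k}{1+D_k}E_k.$$

*Proof.* By Lemma 2.2, $\mathbf r(\mathbf x_*)=\rho\mathbf 1$, so the second inequality is Lemma 4.2 with $\mathbf z=\mathbf x_*$. Let $\alpha$ and $\beta$ be the minimum and maximum of $\mathbf x_k/\mathbf x_*$. For the equation in step 3, $\alpha\mathbf x_*/E_k$ is a subsolution and $\beta\mathbf x_*/E_k$ is a supersolution. By Lemma 3.1, $\mathbf y_k$ lies between them. Hence $D_{k+1}\le\log(\beta/\alpha)=D_k$. □

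Suppose next that $\mathcal A$ is weakly irreducible, and let $\mathbf L$ be the Jacobian of $\mathbf v\mapsto\mathbf r(\exp\mathbf v)$ at $\log\mathbf x_*$. For $j\ne i$, we have $L_{ij}>0$ exactly when $j\in\{i_2,\ldots,i_m\}$ for some $a_{ii_2\ldots i_m}>0$. Since also $\mathbf L\mathbf 1=\mathbf 0$, the matrix $-\mathbf L$ is an irreducible singular M-matrix. Every proper principal submatrix of such a matrix is a nonsingular M-matrix [2, Chapter 6, Theorem 4.16]. Let $\mathbf L_{(l)}$ be $\mathbf L$ with row and column $l$ deleted, and define

$$H=\max_{1\le l\le n}\|\mathbf L_{(l)}^{-1}\|_\infty .$$

**Lemma 4.4.** *If $\mathcal A\in\mathbb R_+^{[m,n]}$ is weakly irreducible, then $d(\mathbf x,\mathbf x_*)\le H(\overline\lambda(\mathbf x)-\rho)$ for all $\mathbf x>\mathbf 0$.*

*Proof.* Put $\mathbf t=\log(\mathbf x/\mathbf x_*)$ and $E=\overline\lambda(\mathbf x)-\rho$. By convexity, $\mathbf L\mathbf t\le\mathbf r(\mathbf x)-\rho\mathbf 1\le E\mathbf 1$. Let $l$ maximize $\mathbf t$, and let $\mathbf g=(t_l-t_i)_{i\ne l}$. Since $\mathbf L\mathbf 1=\mathbf 0$, we get $-\mathbf L_{(l)}\mathbf g\le E\mathbf 1$. Multiplying by the nonnegative matrix $-\mathbf L_{(l)}^{-1}$ gives $d(\mathbf x,\mathbf x_*)=\max\{\mathbf g\}\le HE$. □

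The next theorem proves the conjecture in [20, Section 6]. For $m=2$, quadratic convergence is due to Elsner [5].

**Theorem 4.5.** *Let $\mathcal A\in\mathbb R_+^{[m,n]}$ be weakly irreducible and let $\mathbf x_0>\mathbf 0$. Then $\overline\lambda_k\to\rho$ and $\mathbf x_k\to\mathbf x_*$, both Q-quadratically. More precisely, for all $k\ge0$,*
$$E_{k+1}\le\frac{HE_k^2}{1+HE_k},\qquad D_{k+1}\le(m-1)\rho H e^{(m-1)D_0}D_k^2, \tag{4.3}$$
$$E_k\le\overline\lambda_k-\underline\lambda(\mathbf x_k)\le\big(1+(m-1)\rho H\big)E_k. \tag{4.4}$$

*Proof.* Lemma 4.4 gives $D_k\le HE_k$. With Theorem 4.3, this proves the first inequality in (4.3), and with Theorem 4.1 it gives $D_k\to0$.

Comparing the terms of $r_i(\mathbf x_k)$ and $r_i(\mathbf x_*)$ shows that
$$\rho e^{-(m-1)D_k}\le r_i(\mathbf x_k)\le\rho e^{(m-1)D_k}.$$
The upper bound and $D_k\le D_0$ give $E_k\le(m-1)\rho e^{(m-1)D_0}D_k$. Since $D_{k+1}\le HE_{k+1}\le HD_kE_k$, the second inequality in (4.3) follows. The lower bound gives $0\le\rho-\underline\lambda(\mathbf x_k)\le(m-1)\rho D_k$, and hence (4.4).

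Finally, let $\mathbf x>\mathbf 0$ be a unit vector. Then $\min\{\mathbf x/\mathbf x_*\}\le1\le\max\{\mathbf x/\mathbf x_*\}$, so $\|\mathbf x-\mathbf x_*\|\le e^{d(\mathbf x,\mathbf x_*)}-1$. Conversely, $d(\mathbf x,\mathbf x_*)=O(\|\mathbf x-\mathbf x_*\|)$ near $\mathbf x_*$. Thus $\mathbf x_k\to\mathbf x_*$ Q-quadratically in norm as well. □

We turn to symmetric tensors. The distance $D_0$ and the constant $H$ can be arbitrarily large for fixed $m$ and $n$. Our third bound depends only on

$$K=\frac{\|\mathbf x_0\|_m}{\min\{\mathbf x_0\}},$$

which equals $n^{1/m}$ for the uniform initial vector. For a symmetric matrix and this initial vector, $\Gamma_0$ is a discrete analogue of the product of the first Dirichlet eigenvalue and the maximum of the torsion function; see [1] for the continuous problem. Here we need a bound for a nonlinear equation, and at every step, although $\min\{\mathbf x_k\}$ may become very small. The next lemma provides this uniformity. Its two-index induction is in the spirit of the comparison of resolvent iterates by Crandall and Liggett [3].

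**Lemma 4.6.** *Let $\mathcal A\in\mathbb R_+^{[m,n]}$ be symmetric and let $E_k>0$. Then $\delta R_{\rho+\delta}(\mathbf x_k)\le K\mathbf x_k$ for all $\delta>0$.*

*Proof.* Put $\delta_j=E_j$ for $j<k$, and $\delta_k=\delta$. Define $\mathbf u_0=\mathbf x_0$ and $\mathbf u_{j+1}=\delta_jR_{\rho+\delta_j}(\mathbf u_j)$ for $0\le j\le k$. By homogeneity, $\mathbf u_k$ is a positive multiple of $\mathbf x_k$, so it suffices to show $\mathbf u_{k+1}\le K\mathbf u_k$. Equation (3.1) gives

$$\mathbf r(\mathbf u_{j+1})-\rho\mathbf 1=\delta_j\Big(\mathbf 1-\frac{\mathbf u_j}{\mathbf u_{j+1}}\Big). \tag{4.5}$$

Take the inner product with $\mathbf u_{j+1}^{[m]}$. By Lemma 2.2(iii), the left side becomes nonpositive. Hölder's inequality then yields
$$\|\mathbf u_{j+1}\|_m^m\le\mathbf u_j^T\mathbf u_{j+1}^{[m-1]}\le\|\mathbf u_j\|_m\|\mathbf u_{j+1}\|_m^{m-1}.$$
Thus $\|\mathbf u_l\|_m\le\|\mathbf x_0\|_m$, and so $\mathbf u_l\le K\mathbf u_0$, for all $l$.

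For $0\le j\le l\le k+1$, put $P(j,l)=\max\{\mathbf u_l/\mathbf u_j\}$. We have $P(0,l)\le K$ and $P(j,j)=1\le K$. Let $0<j<l$, and let $i$ be an index at which $P(j,l)$ is attained. There are two cases.

- If $(\mathbf u_l)_i\le(\mathbf u_{l-1})_i$, then $P(j,l)\le P(j,l-1)$.
- Otherwise, (4.5) gives $r_i(\mathbf u_l)>\rho$. By Lemma 2.1(i), $r_i(\mathbf u_j)\ge r_i(\mathbf u_l)>\rho$. Using (4.5) again, we get $(\mathbf u_j)_i>(\mathbf u_{j-1})_i$. Hence $P(j,l)\le P(j-1,l)$.

Induction on $j+l$ gives $P(j,l)\le K$ for all pairs, and in particular $P(k,k+1)\le K$. □

The following inequality between two shifts turns the factor $K$ into its logarithm. It does not require symmetry.

**Lemma 4.7.** *Let $\mathbf x>\mathbf 0$, $\lambda\ge\overline\lambda(\mathbf x)$ and $0<a<\lambda-\rho$. Then*
$$\frac{R_\lambda(\mathbf x)}{\mathbf x}\le\frac1a\log\Big(\mathbf 1+a\,\frac{R_{\lambda-a}(\mathbf x)}{\mathbf x}\Big).$$

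*Proof.* Put $\mathbf z=R_{\lambda-a}(\mathbf x)$, $\sigma_i=az_i/x_i$ and $w_i=x_i\log(1+\sigma_i)/a$. Then $\mathbf w=\mathbf x\exp h(\log(\mathbf z/\mathbf x))$, where
$$h(t)=\log\frac{\log(1+ae^t)}a,\qquad h'(t)=\frac{\sigma}{(1+\sigma)\log(1+\sigma)},\qquad \sigma=ae^t.$$
The function $(1+\sigma)\log(1+\sigma)$ is convex, vanishes at $0$, and has derivative $1$ there. Its quotient by $\sigma$ is therefore nondecreasing and at least $1$. So $h$ is concave and $0<h'\le1$.

By (3.1), $r_i(\mathbf z)=\lambda-a(1+\sigma_i)/\sigma_i$. Lemma 2.1(iii) and $r_i(\mathbf x)\le\lambda$ now give
$$r_i(\mathbf w)\le\lambda-\frac a{\log(1+\sigma_i)}=\lambda-\frac{x_i}{w_i}.$$
Hence $R_\lambda(\mathbf x)\le\mathbf w$ by Lemma 3.1. □

**Theorem 4.8.** *Let $\mathcal A\in\mathbb R_+^{[m,n]}$ be symmetric, let $\mathbf x_0>\mathbf 0$, and define*
$$\gamma(K)=\inf_{0<\alpha<1}\frac1\alpha\log\Big(1+\frac{\alpha K}{1-\alpha}\Big).$$
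*Then Algorithm 1 satisfies*
$$E_{k+1}\le\Big(1-\frac1{\gamma(K)}\Big)E_k,\qquad k=0,1,\ldots.$$
*Moreover, $\gamma(K)\le\min\{K,\,2\log(1+K)\}$, and $\gamma(K)\le\log K+\log\log K+O(1)$ as $K\to\infty$.*

*Proof.* Fix $\alpha\in(0,1)$ and put $a=\alpha E_k$. Lemma 4.6 with $\delta=(1-\alpha)E_k$ gives $aR_{\overline\lambda_k-a}(\mathbf x_k)\le\frac{\alpha K}{1-\alpha}\mathbf x_k$. By Lemma 4.7,
$$\Gamma_k\le\frac1\alpha\log\Big(1+\frac{\alpha K}{1-\alpha}\Big).$$
Take the infimum over $\alpha$ and use (3.2). The three bounds for $\gamma(K)$ follow by taking $\alpha\to0$, $\alpha=1/2$ and $\alpha=1-1/\log K$, respectively. □

**Corollary 4.9.** *Let $\mathcal A\in\mathbb R_+^{[m,n]}$ and $\mathbf x_0>\mathbf 0$. Take $\Gamma=1/c_{m,n}$; or $\Gamma=1+D_0$ if $\mathcal A$ has a positive eigenvector; or $\Gamma=\gamma(K)$ if $\mathcal A$ is symmetric. Then, for $0<\varepsilon<1$, we have $E_k\le\varepsilon E_0$ whenever $k\ge\Gamma\log(1/\varepsilon)$. For all $k$,*
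$$\overline\lambda_k-\Gamma(\overline\lambda_k-\overline\lambda_{k+1})\le\rho\le\overline\lambda_{k+1}. \tag{4.6}$$
*If $\mathcal A$ is also weakly irreducible and $0<\mathrm{tol}\le1/(2H)$, then $E_k\le\mathrm{tol}$ whenever*
$$k\ge\big\lceil\Gamma\log\max\{1,2HE_0\}\big\rceil+\Big\lceil\log_2\log_2\frac1{H\,\mathrm{tol}}\Big\rceil .$$

*Proof.* In each case $E_{k+1}\le(1-1/\Gamma)E_k$. This gives $E_k\le e^{-k/\Gamma}E_0$ and (4.6). For the last claim, the first term is a number of iterations after which $HE_k\le1/2$. By (4.3), $j$ further iterations give $HE_{k+j}\le2^{-2^j}$. □

The stopping test in [20] uses the gap $\overline\lambda_k-\underline\lambda(\mathbf x_k)$, which (4.4) controls for weakly irreducible tensors. With $\Gamma=1/c_{m,n}$, or with $\Gamma=\gamma(K)$ in the symmetric case, (4.6) is a computable enclosure whose length tends to zero without any irreducibility assumption.

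## 5 Testing the Positive Definiteness of an Even Order Symmetric $\mathcal Z$-Tensor

Let $m$ be even, and let $\mathcal B=\mu\mathcal I-\mathcal A$ be a symmetric $\mathcal Z$-tensor, where $\mathcal I$ is the unit tensor and $\mathcal A\in\mathbb R_+^{[m,n]}$. Since $\mathcal A\mathbf x^m\le\mathcal A|\mathbf x|^m$, Lemma 2.2(i) and (iii) give
$$\mu_{\min}:=\min_{\|\mathbf x\|_m=1}\mathcal B\mathbf x^m=\mu-\rho(\mathcal A).$$
The tensor $\mathcal B$ is positive definite exactly when $\mu_{\min}>0$. Algorithm 3 of [20] is Algorithm 1 written in terms of $\mathcal B$, and it produces the numbers $\mu_k=\mu-\overline\lambda_k$.

**Theorem 5.1.** *Let $\mathcal B$ be an even order symmetric $\mathcal Z$-tensor, and let $\mathbf x_0=\mathbf 1/\sqrt n$. Put $\Gamma=2\log(1+n^{1/m})$ and $\Delta=\max\{\mathcal B\mathbf 1^{m-1}\}-\min\{\mathcal B\mathbf 1^{m-1}\}$. For each $k$, the interval*
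$$\big[\mu_{k+1},\ \mu_k+\Gamma(\mu_{k+1}-\mu_k)\big]$$
*contains $\mu_{\min}$ and has length at most $\Gamma\Delta e^{-k/\Gamma}$. If $\mu_{\min}\ne0$, it therefore decides whether $\mathcal B$ is positive definite as soon as $\Gamma\Delta e^{-k/\Gamma}<|\mu_{\min}|$.*

*Proof.* The enclosure follows from (4.6), because $\Gamma\ge\gamma(n^{1/m})$. Its length is $(\Gamma-1)(E_k-E_{k+1})\le\Gamma E_0e^{-k/\Gamma}$. Finally, $E_0\le\overline\lambda(\mathbf 1)-\underline\lambda(\mathbf 1)=\Delta$. □

## 6 Worst-Case Examples

We now examine the sharpness of the three bounds. The normalization in step 4 does not affect $\overline\lambda_k$ or $\Gamma_k$, so we omit it. Put
$$N=1+(m-1)+\cdots+(m-1)^{n-2},$$
and let $q\in(0,1)$ be the root of $q^N+q=1$.

**Example 6.1.** Define $\mathcal T\in\mathbb R_+^{[m,n]}$ by
$$(\mathcal T\mathbf x^{m-1})_i=x_{i+1}x_1^{m-2}\quad(1\le i<n),\qquad(\mathcal T\mathbf x^{m-1})_n=0.$$
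If $x_1=1$, then $r_i(\mathbf x)=x_{i+1}/x_i^{m-1}$ for $i<n$, and $r_n(\mathbf x)=0$. By choosing $x_2,\ldots,x_n$ in turn, we can give $r_1,\ldots,r_{n-1}$ any positive values. Lemma 2.2(i) then shows that $\rho(\mathcal T)=0$. We consider two initial vectors.

(a) Let $\mathbf x_0=\mathbf 1$, so that $\overline\lambda_0=1$. Put $c=c_{m,n}$, $t_1=1$ and $t_{j+1}=f_c(t_j)$. By (4.1), $t_n=c>0$, which forces $t_j>c$ for $j<n$. Hence $r_i(\mathbf t)=1-c/t_i$ for all $i$, and so $\mathbf y_0=\mathbf t/c$. Since $\max\{\mathbf t\}=1$, we obtain $E_1/E_0=1-c_{m,n}$.

(b) Put $N_1=0$ and $N_{i+1}=(m-1)N_i+1$, so that $N_n=N$. Let $\xi_i=(1-q^{N-N_i})/q$. Then $1=\xi_1>\cdots>\xi_n=0$, and we may choose $\mathbf x_0>\mathbf 0$ with $\mathbf r(\mathbf x_0)=\boldsymbol\xi$.

Suppose that $\mathbf r(\mathbf x)=\lambda\boldsymbol\xi$ with $\lambda>0$. Then $\overline\lambda(\mathbf x)=\lambda$. Put $y_i=x_iq^{N_i-N}/\lambda$. Since $N_{i+1}+(m-2)N_1-(m-1)N_i=1$, we have $\mathbf r(\mathbf y)=q\lambda\boldsymbol\xi$. Therefore
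$$r_i(\mathbf y)+\frac{x_i}{y_i}=\lambda(1-q^{N-N_i})+\lambda q^{N-N_i}=\lambda,$$
that is, $\mathbf y=R_\lambda(\mathbf x)$. By induction, $E_k=q^k$ for all $k$.

For $0<\varepsilon<1$, let $I_{m,n}(\varepsilon)$ be the least $k$ such that $E_k\le\varepsilon E_0$ for all $\mathcal A\in\mathbb R_+^{[m,n]}$ and all $\mathbf x_0>\mathbf 0$.

**Theorem 6.2.** *For all $m,n\ge2$, the constant $c_{m,n}$ in Theorem 4.1 cannot be increased, and*
$$\Big\lceil\frac{\log\varepsilon}{\log q}\Big\rceil\le I_{m,n}(\varepsilon)\le\Big\lceil\frac{\log\varepsilon}{\log(1-c_{m,n})}\Big\rceil. \tag{6.1}$$
*If $m\ge3$ and $N\to\infty$, then, uniformly for $0<\varepsilon\le1/2$,*
$$c_{m,n}=(1+o(1))\frac{\log N}N,\qquad I_{m,n}(\varepsilon)=(1+o(1))\frac N{\log N}\log\frac1\varepsilon. \tag{6.2}$$
*These statements remain true if only tensors with positive entries are admitted.*

*Proof.* The optimality of $c_{m,n}$ and the bounds (6.1) follow from Example 6.1 and Theorem 4.1. To pass to positive tensors, replace $\mathcal T$ by $\mathcal T+\delta\mathcal J$ and let $\delta\downarrow0$. By Lemma 2.2(i), the spectral radius tends to $0$. By Theorem 3.2 and induction, $E_1/E_0$ tends to $1-c_{m,n}$ in case (a), and $E_k/E_0$ tends to $q^k$ for each fixed $k$ in case (b). In particular, $q^k>\varepsilon$ implies $E_k>\varepsilon E_0$ for some positive tensor.

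It remains to prove (6.2). Put $\eta=1-q$, so that $\eta=(1-\eta)^N$. As $N\to\infty$, we have $\eta\to0$ and $\log(1/\eta)\sim N\eta$. Taking logarithms gives $\log(1/\eta)\sim\log N$, and hence $\eta\sim(\log N)/N$. Theorem 4.1, applied to Example 6.1(b), gives $c:=c_{m,n}\le\eta$.

For the reverse estimate, take $t_j$ from Example 6.1(a). Then
$$\log\frac1{t_{j+1}}=(m-1)\log\frac1{t_j}-\log\Big(1-\frac c{t_j}\Big),\qquad 1\le j<n. \tag{6.3}$$
The last term of (6.3), with its sign, is positive, and $t_n=c$. Hence $1/t_j\le c^{-a_j}$ for $j<n$, where $a_j=(m-1)^{j-n}\le1/2$. It follows that $c/t_j\le\sqrt c$. By convexity of $a\mapsto c^{-a}$ on $[0,1/2]$, we also have $c/t_j\le c+2a_j\sqrt c$.

Solving the recursion (6.3) and using $-\log(1-x)\le x/(1-x)$, we get
$$\log\frac1c=-\sum_{j=1}^{n-1}(m-1)^{n-1-j}\log\Big(1-\frac c{t_j}\Big)\le\frac{Nc+(n-1)\sqrt c}{1-\sqrt c}.$$
Since $N\ge2^{n-2}$ and $c\le\eta$, we have $n\sqrt c\to0$ and $\log(1/c)\ge(1-o(1))\log N$. Thus $Nc\ge(1-o(1))\log N$, and so $c\sim\eta$. Now (6.2) follows from (6.1). □

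The next example shows that, for each $m$ and each $D>0$, the factor $D/(1+D)$ in Theorem 4.3 is the best one valid in all dimensions.

**Example 6.3.** Let $n=\ell+1$, $\beta=e^{-D/\ell}$ and $0<\delta<\beta$. Define the matrix $\mathbf M$ by
$$(\mathbf M\mathbf x)_i=x_{i+1}\quad(i\le\ell),\qquad(\mathbf M\mathbf x)_n=(\beta-\delta)x_n+\delta\beta^\ell x_1,$$
and let $\mathcal A\mathbf x^{m-1}=\mathbf x^{[m-2]}(\mathbf M\mathbf x)$. This nonnegative tensor is weakly irreducible. It has $\rho=\beta$, with positive eigenvector $(1,\beta,\ldots,\beta^\ell)^T$.

For $\mathbf x_0=\mathbf 1$ we have $D_0=D$ and $\overline\lambda_0=1$, and step 3 reads $\mathbf y-\mathbf M\mathbf y=\mathbf 1$. Thus $y_1=\ell+y_n$ and $y_n\ge1/(1-\beta+\delta)$, so
$$\Gamma_0\ge\ell(1-\beta)+\frac{1-\beta}{1-\beta+\delta}.$$
Let $\delta\to0$ and then $\ell\to\infty$. The right side tends to $1+D$, so $E_1/E_0$ comes arbitrarily close to $D/(1+D)$.

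**Example 6.4.** Take the complete binary tree with levels $0,\ldots,\ell$, where $\ell\ge1$. It has $n=2^{\ell+1}-1$ vertices. For each vertex $i$ and each child $j$ of $i$, set the entries of $\mathcal A$ at all permutations of $(i,\ldots,i,j)$ equal to $1$. Set the diagonal entry at the root equal to $1$, and all other entries equal to $0$. This tensor is symmetric and weakly irreducible.

If a positive vector has the value $w_j$ on level $j$, then the entries of $\mathbf r$ on level $j$ equal
$$2(m-1)\frac{w_{j+1}}{w_j}+\Big(\frac{w_{j-1}}{w_j}\Big)^{m-1}, \tag{6.4}$$
with the conventions $w_{-1}=w_0$ and $w_{\ell+1}=0$.

For fixed $m$ and the uniform initial vector, Theorem 4.8 gives $\Gamma_k\le(1+o(1))(\log n)/m$ as $n\to\infty$. The next theorem shows that this is asymptotically within a factor $2.3$ of the best possible bound.

**Theorem 6.5.** *For the tensor of Example 6.4 and the uniform initial vector,*
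$$\Gamma_0\ge0.44\,\frac{\log n}m-\frac14 .$$
*For fixed $m$ and $\ell\to\infty$, the first index $k$ with $E_k\le E_0/2$ satisfies*
$$k\ge(0.22-o(1))\frac{\log n}{m\log\log n}.$$

*Proof.* By (6.4), $\overline\lambda_0=2m-1$. Taking $w_j=2^{-j/m}$ for $0\le j\le\ell$ shows that $\rho\le2m\,2^{-1/m}$. Hence
$$E_0\ge2\int_0^{\log2}(e^{-t/m}-e^{-t})\,dt\ge2\,\frac{m-1}m\int_0^{\log2}te^{-t}\,dt=\frac{m-1}m(1-\log2).$$

Next take $w_j=\ell-j+\frac12+2^{-\ell}-2^{-j}$ for $0\le j\le\ell$. Then $w_\ell=1/2$, and $w_j-w_{j+1}=1-2^{-j-1}$ for $-1\le j<\ell$. For $0\le j<\ell$, Bernoulli's inequality shows that (6.4) is at least
$$2m-1-(m-1)\frac{2(w_j-w_{j+1})-(w_{j-1}-w_j)}{w_j}=2m-1-\frac{m-1}{w_j}.$$
For $j=\ell$, it is at least $1=2m-1-(m-1)/w_\ell$. So the vector with value $w_j/(m-1)$ on level $j$ is a subsolution of (3.1) with $s=\overline\lambda_0$ and $\mathbf b=\mathbf 1$. By Lemma 3.1 and $\ell>\log_2n-1$,
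$$\Gamma_0\ge\frac{E_0w_0}{m-1}\ge\frac{(1-\log2)(\ell-\frac12)}m\ge0.44\,\frac{\log n}m-\frac14 .$$

Now let $k$ be the first index with $E_k\le E_0/2$. Lemma 4.2, applied at step $0$ with $\mathbf z=\mathbf x_k$, gives $d(\mathbf x_0,\mathbf x_k)\ge\Gamma_0/2-1$. For $j<k$, the entries of $\mathbf x_j/\mathbf y_j=\overline\lambda_j\mathbf 1-\mathbf r(\mathbf y_j)$ are at most $2m-1$. By Theorem 4.8, they are at least $E_j/\Gamma_j\ge E_0/(2\gamma(n^{1/m}))$. Hence
$$d(\mathbf x_j,\mathbf x_{j+1})\le\log\frac{2(2m-1)\gamma(n^{1/m})}{E_0}\le\log\log n+O(1).$$
The triangle inequality for $d$ gives the stated bound on $k$. □

## 7 Conclusions

With exact inner solves, the inverse iteration of Sheng and Ni converges Q-linearly to the largest eigenvalue of every nonnegative tensor, from every positive initial vector, and its best one-step factor is $1-c_{m,n}$. For $m\ge3$, its worst-case iteration count is exponential in $n$ and is given asymptotically by (6.2). For weakly irreducible tensors, the eigenvalue and eigenvector approximations both converge quadratically.

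For symmetric nonnegative tensors of fixed order and the uniform initial vector, $O(\log n)$ iterations always halve the error, and some tensors require $\Omega(\log n/\log\log n)$. We have not closed this gap of $\log\log n$, and we have not analyzed inexact inner solves.
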